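# A Short Proof of the Kushner–Huang Rate of Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_{n+1}=X_n+A(n+1)^{-\alpha}h(X_n,\xi_n)$, $0<\alpha\le1$, and suppose that $X_n\to\theta$ w.p.1. Kushner and Huang proved that the interpolated tails of $U_n=(n+1)^{\alpha/2}(X_n-\theta)$ converge weakly to a stationary Gaussian diffusion. Their hypotheses are continuity and averaging conditions on the gradient of $h$, stability of the averaged linearization, and stationarity, moment and weak dependence conditions on $\{h(\theta,\xi_n)\}$. We give a short proof under the same hypotheses. It rests on a pathwise estimate which says that, over an interval of length $\delta$, the normalized algorithm makes nearly one Euler step of the limit equation. With $\delta$ fixed, this gives tightness. Divided by $\delta$, it gives the limit equation. No products of random matrices or moments of the iterates are needed.

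## 1. Introduction

We study the $\mathbb R^r$-valued algorithm

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad a_n=A/(n+1)^\alpha,\quad 0<\alpha\le 1, \tag{1.1}$$

where $A$ is a matrix and the noise $\{\xi_n\}$ need be neither independent nor additive. The difficulty is that the coefficient matrices of the linearized recursion are random and converge only on average. Kushner and Huang [1] solve that recursion explicitly. They construct a sequence of exceptional sets, expand and bound the matrix products off those sets, and sum by parts. A fourth moment calculation deals with the noise. Finally, they use Skorokhod imbedding to pass to the limit in an integral with an oscillating integrand.

Later treatments use other hypotheses. Kushner and Yin [2, Chapter 10] obtain tightness from perturbed Liapunov functions and identify the limit by a separate argument. For Markov noise and square summable gains, Fort [3] proves a central limit theorem using Poisson equations, and Borkar et al. [4] prove a functional version together with fourth moment bounds on the iterates. Zhang [5] treats $\alpha=1$ by matrix products. Closest in spirit to the present note is work that transfers a limit theorem from the noise to the iterates, such as that of Walk [6] and Berger [7]; see also Solo [8]. We have not compared our argument line by line with [2] or [6]–[8].

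Here the recursion is never solved. We freeze the state over one short interval and bound the error, which takes a few lines (Lemma 2). That one bound replaces both the product estimates and the imbedding argument of [1]. It requires no adaptedness of the iterates or of the gradients.

Freezing the state is a familiar device of the ODE method [2]; the simplification lies in making a single such estimate do all the work. From [1] we keep the interpolation, the quadratic Liapunov function, a second moment bound on the noise, and the idea of moving the initial time back to get stationarity. The noise is treated by Gordin's martingale decomposition [9]. Conditioning on the invariant sets is the usual way to do without ergodicity; see, e.g., [10].

Section 2 fixes the notation and states the textbook results that we use. Theorems 1 and 2 of [1] are proved in Sections 3 and 4, respectively. No result of [1] is assumed.

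## 2. Notation and Formulation of the Problem

Put
$$\Delta t_n=(n+1)^{-\alpha},\qquad U_n=(n+1)^{\alpha/2}(X_n-\theta),\qquad h_n=h(\theta,\xi_n),$$
$$c_n=\Big(\frac{n+2}{n+1}\Big)^{\alpha/2},\qquad b_n=c_n\sqrt{\Delta t_n},\qquad G_n=\int_0^1h_x(\theta+u(X_n-\theta),\xi_n)\,du .$$
Since $h(X_n,\xi_n)=h_n+G_n(X_n-\theta)$, (1.1) becomes

$$U_{n+1}=U_n+\Delta t_nH_nU_n+b_nAh_n,\qquad H_n=c_nAG_n+\frac{c_n-1}{\Delta t_n}I. \tag{2.1}$$

The $b_n$ decrease, $b_n^2\le2\Delta t_n$, and $b_n^2/\Delta t_n\to1$. Also $(c_n-1)/\Delta t_n\to\beta$, where $\beta=1/2$ if $\alpha=1$ and $\beta=0$ otherwise.

Let $t_n=\sum_{i<n}\Delta t_i$ and $m(t)=\max\{n:t_n\le t\}$, with $m(t)=0$ for $t<0$. The symbol $\sum_{[s,t]}$ denotes summation over $m(s)\le i<m(t)$. Define
$$U(t)=U_{m(t)},\qquad W(t)=A\sum_{0\le i<m(t)}b_ih_i,$$
$$U^s(t)=U(s+t),\qquad W^s(t)=W(s+t)-W(s).$$
The $N$th interpolated process of [1] is $U^s(\cdot)$ with $s=t_N$, restricted to $[0,\infty)$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|f\|_T=\sup_{0\le t\le T}|f(t)|$. The letter $K$ stands for nonrandom constants.

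**Two facts on weak convergence.** Paths are right continuous with left limits, on $[0,\infty)$ or on the whole line, and we use the Skorokhod topology. Convergence to a continuous path then means uniform convergence on bounded intervals.

**(F1)** ([11], Theorem 15.5, applied on each bounded interval.) Suppose that $Y^s(0)$ is bounded in probability as $s\to\infty$ and that, for all $T,\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{s\to\infty}P\Big\{\sup_{|t|\le T,\ 0\le u\le\delta}|Y^s(t+u)-Y^s(t)|>\varepsilon\Big\}=0 .$$
Then every sequence $s\to\infty$ has a subsequence along which $Y^s$ converges weakly to a continuous process.

**(F2)** (The martingale central limit theorem; [12], Theorem 7.1.4.) Let $M^s$ be martingales with $M^s(0)=0$. Suppose that for each $t$, as $s\to\infty$, $E\sup_{u\le t}|M^s(u)-M^s(u-)|\to0$ and the quadratic variation $[M^s](t)$ tends in probability to $Rt$, where $R$ is a constant matrix. Then $M^s$ converges weakly to a Wiener process with covariance $Rt$.

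**Assumptions.** These are the assumptions of [1], with the same numbering.

**(A1)** $X_n\to\theta$ w.p.1.

**(A2)** $h$ is Borel and is $C^1$ in $x$, with Borel gradient $h_x$. Moreover, $Eh_n=0$ and $G_n-h_x(\theta,\xi_n)\to0$ w.p.1.

**(A3)** There are a matrix $H$ and constants $\tau$ and $T>0$ such that both $f_i=h_x(\theta,\xi_i)-H$ and $f_i=|h_x(\theta,\xi_i)|-\tau$ satisfy

$$\sup_{j\ge n}\ \max_{0\le t\le T}\Big|\sum_{[jT,\,jT+t]}\Delta t_if_i\Big|\to0\quad\text{in probability as }n\to\infty. \tag{2.2}$$

**(A4)** Every eigenvalue of $\bar H=AH+\beta I$ lies in the open left half plane.

**(A5)** $\sup_i\sum_j|Eh_i'h_j|<\infty$ and $\sup_iE|h_x(\theta,\xi_i)|^2<\infty$.

## 3. Tightness of $\{U_n\}$

The first lemma restates the averaging assumption. Put
$$g_i=1+(|A|+1)|h_x(\theta,\xi_i)|,\qquad \kappa=2+(|A|+1)\tau .$$

**Lemma 1.** *Assume* (A1)–(A3) *and fix $\delta>0$. Then w.p.1, for all large $i$ and $s$,*

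$$|H_i|\le g_i,\qquad \sum_{[s,s+\delta]}\Delta t_ig_i\le\kappa\delta,\qquad \Big|\sum_{[s,s+\delta]}\Delta t_iH_i-\delta\bar H\Big|\le(\kappa\delta)^2 . \tag{3.1}$$

**Proof.** The left side of (2.2) decreases with $n$, so it tends to zero w.p.1. A sum over $[s,s+\delta]$ is a signed combination of at most $\delta/T+3$ of the sums in (2.2), all with $j\ge s/T-1$. Hence $\sum_{[s,s+\delta]}\Delta t_if_i\to0$ w.p.1 for both choices of $f_i$. Since $\sum_{[s,s+\delta]}\Delta t_i\to\delta$, the first sum in (3.1) tends to $(\kappa-1)\delta$.

By (A2), $H_i=Ah_x(\theta,\xi_i)+\beta I+o(g_i)$ w.p.1. Thus $|H_i|\le g_i$ eventually, and the second sum in (3.1) tends to $\delta\bar H$. Q.E.D.

We come to the basic estimate. By (2.1), the drift accumulated after time $s$ is
$$F^s(t):=U(s+t)-U(s)-W^s(t)=\sum_{[s,s+t]}\Delta t_iH_iU_i .$$
We measure the noise on $[s,s+\delta]$ by
$$w_\delta(s)=\sum_{[s,s+\delta]}\Delta t_i\,g_i\,|W(t_i)-W(s)| .$$

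**Lemma 2.** *Assume* (A1)–(A3) *and fix $0<\delta\le1/(2\kappa)$. Then w.p.1, for all large $s$,*

$$\|F^s\|_\delta\le2\kappa\delta\,|U(s)|+2w_\delta(s), \tag{3.2}$$

$$|F^s(\delta)-\delta\bar HU(s)|\le3(\kappa\delta)^2|U(s)|+2w_\delta(s). \tag{3.3}$$

**Proof.** For $m(s)\le i<m(s+\delta)$ we have $|U_i-U(s)|\le\|F^s\|_\delta+|W(t_i)-W(s)|$. So, once (3.1) holds,

$$\Big|F^s(t)-\sum_{[s,s+t]}\Delta t_iH_i\,U(s)\Big|\le\kappa\delta\|F^s\|_\delta+w_\delta(s),\qquad 0\le t\le\delta. \tag{3.4}$$

Therefore $\|F^s\|_\delta\le\kappa\delta|U(s)|+\frac12\|F^s\|_\delta+w_\delta(s)$, which is (3.2). For (3.3), put $t=\delta$ in (3.4), insert (3.2) on the right, and use the last inequality of (3.1). Q.E.D.

**Theorem 1.** *If* (A1)–(A5) *hold, then $\{U_n\}$ is tight.*

**Proof.** By (A5) and $2b_ib_j\le b_i^2+b_j^2$,
$$E|W^s(t)|^2\le K\sum_{[s,s+t]}b_i^2\le K,\qquad s\ge0,\quad 0\le t\le1 .$$
Since $\sup_iEg_i^2<\infty$, the Schwarz inequality gives $\sup_sEw_\delta(s)<\infty$ for $\delta\le1$.

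By (A4) there is a positive definite $Q$ with $\bar H'Q+Q\bar H=-I$. In the norm $|x|_Q=(x'Qx)^{1/2}$,
$$|(I+\delta\bar H)x|_Q^2=|x|_Q^2-\delta|x|^2+\delta^2|\bar Hx|_Q^2\le(1-2\lambda\delta)^2|x|_Q^2$$
for some $\lambda>0$ and all small $\delta$. The coefficient of $|U(s)|$ in (3.3) is only $O(\delta^2)$. We can therefore fix a small $\delta\le1/(2\kappa)$ such that $\gamma=1-\lambda\delta\in(0,1)$ and, w.p.1 for all large $k$,
$$|U(k\delta+\delta)|_Q\le\gamma|U(k\delta)|_Q+\zeta_k,\qquad \zeta_k=K\big(w_\delta(k\delta)+|W^{k\delta}(\delta)|\big).$$
Iterating from the random index at which this starts to hold gives
$$|U(k\delta)|_Q\le o(1)+\sum_{j=0}^{k-1}\gamma^{k-1-j}\zeta_j\qquad\text{w.p.1}.$$
The sum has bounded expectation, so $\{U(k\delta)\}$ is tight.

Finally, (3.2) gives, w.p.1 for all large $k$ and all $0\le t\le\delta$,
$$|U(k\delta+t)|\le2|U(k\delta)|+2w_\delta(k\delta)+|W^{k\delta}(t)| .$$
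The right sides form a tight family, and so $\{U_n\}$ is tight. Q.E.D.

## 4. Weak Convergence of $\{U^s(\cdot)\}$ and the Convergence Rate

The limit will be the stationary solution of

$$dV=\bar HV\,dt+AR^{1/2}dB, \tag{4.1}$$

with $B$ a standard Wiener process and $R$ as defined below. Let $E_j$ denote expectation given $\{h_i,\ i\le j\}$. The remaining assumptions of [1] are the following.

**(A6)** $\{h_j\}$ is (strictly) stationary and $E|h_j|^6<\infty$. For $\ell\ge0$, write $R(\ell)=Eh_jh_{j+\ell}'$ and $R(-\ell)=R(\ell)'$.

**(A7)** $\sum_i\rho_1^{1/2}(i)<\infty$, where $\rho_1(i)=\sup_{j,\ell\ge0}E^{1/2}|E_jh_{j+i}h_{j+i+\ell}'-R(\ell)|^2$.

**(A8)** $\sum_i\rho_2^{1/2}(i)<\infty$, where $\rho_2(i)=\sup_jE^{1/2}|E_jh_{j+i}|^2$.

Since $|R(\ell)|\le K\rho_2(\ell)$ for $\ell\ge0$, the series $R=\sum_{-\infty}^\infty R(\ell)$ converges absolutely.

**Theorem 2.** *Assume* (A1)–(A8). *As $s\to\infty$, and in particular along $s=t_N$, the process $U^s(\cdot)$ converges weakly in $D^r[0,\infty)$ to the stationary solution of* (4.1). *Consequently $U_n$ is asymptotically normal, with mean zero and covariance*
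$$\int_0^\infty e^{\bar Ht}ARA'e^{\bar H't}\,dt .$$

**Proof. Part 1. The noise.** We show that $W^s$ converges weakly to $Z=AR^{1/2}B$. Only the law of $\{h_j\}$ matters here. So in this part we take $A=I$, let $\{h_j\}$ be the coordinate process of the two-sided stationary extension, and let $E_j$ condition on the whole past. The bounds $\rho_1,\rho_2$ remain valid: by stationarity they hold when we condition on $h_{j-k},\dots,h_j$, and martingale convergence lets $k\to\infty$.

Following Gordin, set
$$z_j=\sum_{\ell\ge1}E_jh_{j+\ell},\qquad d_j=h_j+z_j-z_{j-1}.$$
By (A8) the series converges in $L^2$. Both sequences are stationary, adapted and square integrable, and $E_{j-1}d_j=0$.

Let $\hat E$ denote expectation given the shift invariant sets. Up to a null set, an invariant set belongs to the past of every time $j$: approximate it by a cylinder set and shift. Thus $\hat EE_j=\hat E$, and for $\ell\ge0$,
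$$\hat Eh_0h_\ell'=\hat Eh_ih_{i+\ell}'=\hat EE_0h_ih_{i+\ell}' .$$
Letting $i\to\infty$ and using (A7), we get $\hat Eh_0h_\ell'=R(\ell)$. Hence $\hat Eh_0z_0'=\sum_{\ell\ge1}R(\ell)$.

Now multiply each side of $d_0+z_{-1}=h_0+z_0$ by its transpose and apply $\hat E$. The cross terms on the left vanish because $E_{-1}d_0=0$, and $\hat Ez_{-1}z_{-1}'$ cancels $\hat Ez_0z_0'$. What remains is $\hat Ed_0d_0'=R$. By Birkhoff's ergodic theorem,

$$\max_{k\le n}\Big|\sum_{i=0}^{k-1}(d_id_i'-R)\Big|=o(n)\qquad\text{w.p.1}. \tag{4.2}$$

Also, for any identically distributed square integrable $y_i$,

$$E\max_{0\le i\le n}|y_i|^2\le\inf_{a>0}\big[a+(n+1)E|y_0|^2\mathbf 1\{|y_0|^2>a\}\big]=o(n). \tag{4.3}$$

Fix $T>0$ and put $p=m(s)$, $q=m(s+T)$ and $n=q-p$, so that $n\to\infty$ with $s$. Since $\Delta t_i\ge1/(i+1)$,
$$\log\frac{q+1}{p+1}\le t_q-t_p\le T+1 .$$
Hence $\Delta t_p\le e^{T+1}\Delta t_q$. As $n\Delta t_q\le T+1$, it follows that $b_p^2\le K/n$.

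Consider the martingale $M^s(t)=\sum_{[s,s+t]}b_id_i$. Abel's inequality bounds a sum with decreasing positive weights by the first weight times the largest norm of an unweighted partial sum. Since $h_i-d_i=z_{i-1}-z_i$, it gives
$$\|W^s-M^s\|_T\le2b_p\max_{p-1\le i<q}|z_i|,$$
$$\Big|[M^s](T)-R\sum_{[s,s+T]}b_i^2\Big|\le b_p^2\max_{k\le n}\Big|\sum_{i=p}^{p+k-1}(d_id_i'-R)\Big| .$$
The first bound tends to zero in $L^2$ by (4.3). So does $b_p\max_{p\le i<q}|d_i|$, which bounds the jumps of $M^s$ on $[0,T]$. The second bound tends to zero in probability, by stationarity and (4.2). Since $\sum_{[s,s+T]}b_i^2\to T$, (F2) shows that $M^s$, and hence $W^s$, converges weakly to $Z$ on $[0,\infty)$.

The identity $W^s(t)=W^{s-T}(T+t)-W^{s-T}(T)$ extends this convergence to the whole line, with $B$ a two-sided Wiener process.

**Part 2. Compactness.** Return to the original probability space. By (3.1), $w_\delta(s)\le\kappa\delta\|W^s\|_\delta$ for large $s$. So for each $\delta\le1/(2\kappa)$, Lemma 2 gives, w.p.1 for all large $s$,

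$$\|F^s\|_\delta\le2\kappa\delta\big(|U(s)|+\|W^s\|_\delta\big), \tag{4.4}$$

$$|\delta^{-1}F^s(\delta)-\bar HU(s)|\le3\kappa^2\delta|U(s)|+2\kappa\|W^s\|_\delta . \tag{4.5}$$

Cover $[s-T,s+T]$ by a fixed number of intervals of length $1/(2\kappa)$ and apply (4.4) on each. By Theorem 1 and Part 1, the variable
$$L_s=\sup_{|t|\le T}|U^s(t)|+2\sup_{|t|\le T+1}|W^s(t)|$$
is then bounded in probability as $s\to\infty$.

The process $Y^s=U^s-W^s$ has increments $Y^s(t+u)-Y^s(t)=F^{s+t}(u)$. By (4.4), for large $s$ these have norm at most $2\kappa\delta L_s$ when $|t|\le T$ and $0\le u\le\delta$. Thus (F1) applies to $Y^s$. Together with Part 1, this shows that every sequence $s\to\infty$ has a subsequence along which $(U^s,W^s)$ converges weakly, on the whole line, to a continuous pair $(V,Z)$. Each $V(t)$ is a limit in law of terms of the tight sequence $\{U_n\}$, so the family $\{V(t),\ t\in\mathbb R\}$ is tight.

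**Part 3. The limit.** Put $Y=V-Z$. Fix $t$ and $\delta$, and write (4.5) with $s+t$ in place of $s$. This inequality holds with probability tending to one. Both of its sides are functionals of $(U^s,W^s)$ that are continuous at continuous paths. Hence, w.p.1,
$$\Big|\frac{Y(t+\delta)-Y(t)}{\delta}-\bar HV(t)\Big|\le3\kappa^2\delta|V(t)|+2\kappa\sup_{0\le u\le\delta}|Z(t+u)-Z(t)| .$$
Off one null set this holds for all rational $t$ and $\delta\in(0,1/(2\kappa))$, and then by continuity for all real $t$ and all such $\delta$.

Let $\delta\to0$. The continuous function $Y$ has the continuous right derivative $\bar HV$ everywhere, so $\dot Y=\bar HV$. In other words, $V$ solves (4.1) path by path. Variation of constants gives, for $a<t$,
$$V(t)=e^{\bar H(t-a)}V(a)+\int_a^te^{\bar H(t-u)}\,dZ(u).$$
The integral is defined pathwise by integration by parts, and it agrees with the Wiener integral.

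Now let $a\to-\infty$. The first term tends to zero in probability, by (A4) and the tightness of $\{V(a)\}$. The second converges in $L^2$. Therefore
$$V(t)=\int_{-\infty}^te^{\bar H(t-u)}AR^{1/2}\,dB(u),$$
which is the stationary solution of (4.1). Its law is the same for every subsequence, so the whole family $U^s$ converges. Evaluating at $t=0$ with $s=t_n$ gives the last assertion. Q.E.D.

**Remark on the assumptions.** Part 1 uses less than (A6)–(A8). It needs only that $\{h_j\}$ be stationary and square integrable, that $\sum_i\rho_2(i)<\infty$, and that for each $\ell\ge0$,
$$\sup_jE|E_jh_{j+i}h_{j+i+\ell}'-R(\ell)|\to0\qquad\text{as }i\to\infty .$$
Under these conditions, Doob's inequality for $M^s$ and the bound on $W^s-M^s$ give $\sup_sE\|W^s\|_1^2<\infty$. The proof of Theorem 1 then works without (A5), with $\kappa\delta\|W^s\|_\delta$ in place of $w_\delta(s)$. So Theorem 2 holds under (A1)–(A4) and these weaker noise conditions.

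## References

1. H. J. Kushner and H. Huang, "Rates of convergence for stochastic approximation type algorithms", Report AFOSR-TR-79-0084, Brown University (1978); SIAM J. Control Optim. 17 (1979), pp. 607–617.

2. H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer (2003), New York.

3. G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics", arXiv:1309.3116.

4. V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning", arXiv:2110.14427.

5. L.-X. Zhang, "Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs", arXiv:1602.05708.

6. H. Walk, "Limit behaviour of stochastic approximation processes", Statist. Decisions 6 (1988), pp. 109–128.

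7. E. Berger, "An almost sure invariance principle for stochastic approximation procedures in linear filtering theory", Ann. Appl. Probab. 7 (1997), pp. 444–459.

8. V. Solo, "Stochastic approximation with dependent noise", Stochastic Process. Appl. 13 (1982), pp. 157–170.

9. M. I. Gordin, "The central limit theorem for stationary processes", Dokl. Akad. Nauk SSSR 188 (1969), pp. 739–741.

10. J. Dedecker and E. Rio, "On the functional central limit theorem for stationary processes", Ann. Inst. H. Poincaré Probab. Statist. 36 (2000), pp. 1–34.

11. P. Billingsley, *Convergence of Probability Measures*, Wiley (1968), New York.

12. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986), New York.
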